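\documentclass{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amssymb,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\df}{\stackrel{\mathrm{def}}{=}}
\newcommand{\nn}[1]{\|#1\|_{\star}}

\begin{document}

\title[Global convergence of mean-field kernel alignment]{Irrelevant Coordinates Make Mean-Field Kernel Alignment with Random Features Globally Convergent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Khuzani, Shen, Shahrampour and Xing learn a kernel by moving its random features with stochastic gradient descent (SGD), and they identify the mean-field limit as a Wasserstein gradient flow. We ask whether this flow finds the best kernel. For Fourier features, we show that in general it does not, whatever the value of its scaling parameter. We then prove that it does, to any prescribed accuracy, once the input contains sufficiently many coordinates of pure Gaussian noise. The guarantee holds for every data distribution with a bounded fourth moment and for arbitrary labels. It compares the learned kernel with all kernels in a Wasserstein ball, and none of its parameters depends on the distribution or its dimension. The flow starts from a Gaussian measure and has no diffusion, trainable weights or birth--death term. We do not assume that its trajectory converges. The main tool is a multiscale stopping-time argument, which shows that a well in the time-averaged potential captures a definite fraction of the particles, however the potential drifts.
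\end{abstract}
\maketitle

\section{Introduction}

The performance of a kernel method is determined by its feature map. For shift-invariant kernels, choosing this map amounts to choosing the distribution of the random Fourier features \cite{RR}. A standard way to make this choice from labeled data is to maximize the kernel-target alignment \cite{CSEK,CMR}.

Khuzani \textit{et al.} \cite{KSSX} do so by treating the features as interacting particles and moving them with SGD. They use the resulting kernels in support vector machines and in generative models based on the maximum mean discrepancy (MMD). Their theory concerns the global optimizer of the sampled problem on the one hand, and the mean-field PDE followed by the particles on the other. It leaves open whether the second ever approaches the first. The objective is not convex in the particles, and the PDE is a pure transport equation with a smooth interaction, for which no general convergence theory is available.

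In this paper, we show that irrelevant input coordinates close this gap. Our contributions are as follows:
\begin{itemize}
\item We prove that, in the presence of enough Gaussian noise coordinates, the mean-field flow reaches the best alignment over a Wasserstein ball up to any prescribed error (Theorem \ref{thm:main}). The noise may be part of the data or be appended by the user. The algorithm need not know which directions are noise.
\item We deduce the same guarantee for the particle SGD, with numbers of particles and samples that are independent of the data dimension (Corollary \ref{cor:sgd}).
\item We show that the guarantee is false without noise coordinates, and that the learned kernel cannot be explained by a reweighting of the initial features (Propositions \ref{prop:trap} and \ref{prop:weights}).
\end{itemize}
Our constants are extremely large. The results describe where the dynamics go, and we make no claim of practical efficiency.

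\subsection{Related works}

Sinha and Duchi \cite{SD} keep the random features fixed and optimize their weights, which is a convex problem. Bullins \textit{et al.} \cite{BZZ} search for good frequencies by Langevin dynamics. The later particle methods \cite{KYNX,KHICB} also use Langevin noise.

For mean-field flows in general, Chizat and Bach \cite{CB} prove that, for homogeneous parametrizations, the limit is a global minimizer \textit{provided that the flow converges}; see \cite{PPP} for extensions. Other guarantees use diffusion \cite{MMN}, birth--death or jump terms \cite{RJBV,DLRR}, or weights that are trained much faster than the positions \cite{Chizat}. For pure transport, convergence is known in special situations: a concave target with a narrow kernel \cite{JMM}, the Coulomb kernel \cite{BV,CCCF}, a uniform target \cite{LR}, or an initial condition close to the target \cite{CCCF}. In one dimension, Logarajah \textit{et al.} \cite{LKS} prove that the landscape of the Gaussian MMD is benign when the weights are also optimized. None of these results covers kernel alignment, in which both the interaction and the external potential are smooth functions dictated by the data. To our knowledge, Theorem \ref{thm:main} is the first global guarantee for the flow of \cite{KSSX} that holds for arbitrary data.

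Several ingredients of our proof have precedents. The reduction by rotational symmetry appears in \cite{MMN}. Using a well-spread family of particles to certify optimality is the idea of \cite{CB}. Small components that stay dormant until they are needed also occur in tensor decomposition \cite{GRWZ}. We further use the rising sun argument of Riesz \cite{Riesz} and the orthogonality of martingale increments. The new ingredient is Lemma \ref{lem:descent}, which replaces the convergence hypothesis of \cite{CB}.

Section \ref{sec:model} describes the method, Section \ref{sec:results} states the results, and Section \ref{sec:concl} concludes. All proofs are in the appendices.

\section{Kernel learning with noise coordinates}
\label{sec:model}

\subsection{Distributional optimization for kernel alignment}

Let $(\bm x,y)$ and $(\tilde{\bm x},\tilde y)$ be independent samples from a distribution on $\R^d\times\{-1,1\}$. This may be the empirical distribution of a training set. The learner observes the input $(\bm x,\bm\zeta)\in\R^{d+\ell}$, where $\bm\zeta$ consists of $\ell\ge0$ noise coordinates. Write
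\[
\bm z\df\bm x-\tilde{\bm x},\qquad \bm Z\df(\bm z,\bm\zeta-\tilde{\bm\zeta}),\qquad Y\df y\tilde y .
\]
We split a frequency accordingly as $\bm\xi=(\bm a,\bm b)\in\R^d\times\R^\ell$. A finite measure $\mu$ on the frequencies defines the kernel
\[
K_\mu\df\int\cos(\bm\xi\cdot\bm Z)\,\mu(\dd\bm\xi),
\]
which we view as a random variable. This is the random Fourier feature model with the phase averaged out. With $\|\cdot\|$ denoting the $L^2$ norm, the alignment and the risk are
\[
\A(\mu)\df\frac{\E[YK_\mu]}{\|K_\mu\|}\in[0,1],\qquad E_\alpha(\mu)\df\big\|Y-\alpha^{-1}K_\mu\big\|^2 .
\]
Up to a constant factor, $E_\alpha$ is the population risk of \cite{KSSX} with scaling parameter $\alpha>0$. For balanced labels, $4\E[YK_\mu]$ is the squared MMD between the two classes. Minimizing over the scale of the kernel gives
\begin{equation}\label{eq:RA}
\A(\mu)^2\ge1-E_\alpha(\mu).
\end{equation}

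Our benchmark is the best alignment on the noise-free data. We identify measures on $\R^d$ with measures supported on $\{\bm b=\bm 0\}$, and set
\[
\A_R\df\sup\big\{\A(\mu):\ \mu\text{ a probability measure on }\R^d,\ W_1(\mu,\delta_{\bm 0})\le R\big\}.
\]
This ball contains the $W_p$ ball of the same center and radius for every $p\ge1$. As $R\to\infty$, $\A_R$ increases to the best alignment $\A_\infty$ among all continuous shift-invariant kernels on $\R^d$.

The noise can be removed from any kernel. Let $\bar\mu$ be the $\bm a$-marginal of the measure $\E[\cos(\bm b\cdot(\bm\zeta-\tilde{\bm\zeta}))]\,\mu(\dd\bm\xi)$. For noise independent of the data, $K_{\bar\mu}=\E[K_\mu\mid\bm z,Y]$, and hence $\A(\mu)\le\A(\bar\mu)\le\A_\infty$. Thus noise coordinates do not change the optimal alignment. They only change the dynamics.

\subsection{Particle SGD and its mean-field PDE}

Draw $\bm\xi_0^1,\dots,\bm\xi_0^N$ independently from $\mu_0$. Given a fresh copy $(\bm Z_m,Y_m)$ of $(\bm Z,Y)$, the descent step of \cite{KSSX}, with unit learning rate and no projection, is
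\begin{equation}\label{eq:sgd}
\bm\xi^k_{m+1}=\bm\xi^k_m+\frac1N\Big(Y_m-\frac1{\alpha N}\sum_{j=1}^N\cos(\bm\xi_m^j\cdot\bm Z_m)\Big)\nabla_{\bm\xi}\cos(\bm\xi_m^k\cdot\bm Z_m).
\end{equation}
We denote the empirical measure of the particles by $\widehat\mu^N_m$. The mean-field PDE is
\begin{equation}\label{eq:pde}
\partial_t\mu_t=\nabla_{\bm\xi}\cdot(\mu_t\nabla_{\bm\xi} U_t),\qquad U_t(\bm\xi)\df\E\big[(\alpha^{-1}K_{\mu_t}-Y)\cos(\bm\xi\cdot\bm Z)\big].
\end{equation}
When $\E|\bm Z|^2<\infty$, the external and interaction forces are bounded and Lipschitz. The PDE then has a unique solution, obtained by transporting $\mu_0$ along the characteristics $\dot{\bm\xi}_t=-\nabla_{\bm\xi} U_t(\bm\xi_t)$; see \cite{Dob}.

\section{Main results: global convergence and the role of noise}
\label{sec:results}

\subsection{Assumptions}
\begin{itemize}
\item[\textbf{(A.1)}] The data are scaled so that $\E|\bm z|^4\le1$. The labels are arbitrary.
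\item[\textbf{(A.2)}] The noise $\bm\zeta\sim\mathsf N(\bm 0,s^2\bm I_\ell)$ is independent of $(\bm x,y)$, and $s\in(0,1]$.
\item[\textbf{(A.3)}] The initial measure is $\mu_0=\mathsf N(\bm 0,\sigma^2\bm I_d)\otimes\mathsf N(\bm 0,\sigma_\perp^2\bm I_\ell)$, with $\sigma,\sigma_\perp\in(0,1]$.
\end{itemize}

\subsection{Global convergence of the mean-field PDE}

\begin{theorem}\textsc{(Global Convergence)}\label{thm:main}
For every $\varepsilon\in(0,1)$ and $R\ge1$, there is a constant $C_0=C_0(\varepsilon,R)$ with the following property. Suppose that
\begin{equation}\label{eq:window}
\sigma\le\frac1{C_0},\qquad C_0\Big(\frac1{s^2}+\frac1{\sigma^2}\Big)\le\log\frac1\alpha\le\frac1{C_0\,s^2\sigma_\perp^2}.
\end{equation}
Then there is $\ell_0=\ell_0(\varepsilon,R,s,\sigma,\sigma_\perp,\alpha)$ such that, under \textbf{(A.1)}--\textbf{(A.3)}, for every $\ell\ge\ell_0$, every dimension $d$ and every data distribution, the solution of \eqref{eq:pde} satisfies
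\[
E_\alpha(\mu_t)\le1-\A_R^2+\varepsilon\quad\text{and}\quad\A(\mu_t)^2\ge\A_R^2-\varepsilon
\qquad\text{for all }t\ge T_*\df e^{2s^2\sigma_\perp^2\ell}.
\]
\end{theorem}

The proof is presented in Appendix \ref{app:main}. We make three remarks.

First, \eqref{eq:window} holds for $s=\sigma=\sigma_\perp=\delta$ and $\alpha=\exp(-\delta^{-3})$ whenever $\delta$ is small. The initialization is then isotropic and the algorithm is rotation equivariant, so the noise subspace may be unknown. Noise of unit variance is covered by $s=1$, $\sigma=\delta$, $\sigma_\perp=\delta^2$ and the same $\alpha$. By \eqref{eq:RA}, no measure has a risk below $1-\A_\infty^2$. Hence, for either choice and every data distribution,
\[
\lim_{\delta\to0}\ \limsup_{\ell\to\infty}\ \lim_{t\to\infty}\Big(E_\alpha(\mu_t)-\inf_\mu E_\alpha(\mu)\Big)=0 .
\]

Second, the Wasserstein ball only constrains the competitor. The measure $\mu_t$ need not lie in it.

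Third, the mechanism is as follows. Averaging over the noise multiplies the contribution of a particle by $e^{-s^2|\bm b|^2}$, so $|\bm b|$ acts as a height. The particles start high, where they are almost invisible and almost motionless. A particle descends where the potential is negative and rises where it is positive. A kernel that is not optimal leaves a negative well, and particles that fall into it dissipate energy. The difficulty is that the fall takes so long that the well may meanwhile move, at almost no cost in energy. We show that a well in the time average of the potential is enough.

\subsection{Global convergence of the particle SGD}

\begin{corollary}\textsc{(Dimension-Free Guarantee for SGD)}\label{cor:sgd}
Fix the parameters and $\ell\ge\ell_0$ as in Theorem \ref{thm:main}. There is $N_0$, independent of $d$ and of the data distribution, such that for $N\ge N_0$ and $m=\lceil NT_*\rceil$, the iterate \eqref{eq:sgd} satisfies $\A(\widehat\mu_m^N)^2\ge\A_R^2-2\varepsilon$ with probability at least $1-\varepsilon$.
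\end{corollary}

Giving the feature $\bm a^k_m$ the weight $e^{-s^2|\bm b_m^k|^2}$ yields a kernel on the original space with at least the same alignment.

\subsection{Necessity of noise coordinates and of particle motion}

\begin{proposition}\textsc{(Failure without Noise Coordinates)}\label{prop:trap}
There are absolute constants $R_0,\sigma_0,c>0$ with the following property. For every $\alpha>0$, there is a labeled distribution on at most four points of $[0,1]$ such that $\A_{R_0}=1$, while the flow with $\ell=0$ and any $\sigma\le\sigma_0$ satisfies $\sup_t\A(\mu_t)\le1-c$.
\end{proposition}

\begin{proposition}\textsc{(Failure of Reweighting)}\label{prop:weights}
Under \textbf{(A.1)}--\textbf{(A.3)}, with probability at least $1-Ne^{-\ell/16}$, every probability measure $\mu$ supported on $\{\bm\xi_0^1,\dots,\bm\xi_0^N\}$ satisfies $\A(\mu)^2\le(1+s^4\sigma_\perp^4\ell/2)^{-1}$.
\end{proposition}

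Thus, on the noisy inputs, the particles must travel far from their typical initial positions to reach the alignment in Theorem \ref{thm:main}.

\section{Conclusions}
\label{sec:concl}

We have shown that the particle method for kernel alignment, which can fail on four data points, is an approximate global optimizer on every data distribution when the input has enough noise coordinates. Two questions remain open: whether a bounded number of noise coordinates suffices, and whether the upper bound on $\log(1/\alpha)$ in \eqref{eq:window} can be removed.

\appendix

\section{Proofs of Main Theoretical Results}

\noindent\textbf{Notation.} We set
\[
M\df1/\alpha,\quad\nu_t\df M\mu_t,\quad v\df s^2\sigma_\perp^2,\quad L\df v\ell,\quad B\df2e^{2R},\quad\gamma\df\varepsilon/(128B).
\]
We take $C_0$ so large that \eqref{eq:window} implies
\begin{equation}\label{eq:small}
\sigma\le\gamma/4,\qquad M\ge4/\gamma,\qquad v\le v\log M\le\gamma/100 .
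\end{equation}
The letter $C$ denotes constants that depend only on $\gamma$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\ell\to\infty$ with $\gamma,s,\sigma,\sigma_\perp,\alpha$ fixed. They are uniform in all other quantities, including $d$ and the data distribution. In the proof of Theorem \ref{thm:main} and its lemmas, $\ell$ is always sufficiently large in this uniform sense.

The \textit{height} of $\bm\xi=(\bm a,\bm b)$ is $\rho\df s^2|\bm b|^2$. An unmarked $\nabla$ is the gradient in $\bm a$. For a time interval $I$, $q_I$ denotes the average of $q_t$ over $t\in I$.

We use the following consequence of $\cosh\ge1$. If $F\ge0$ is even and $\bm g\sim\mathsf N(\bm 0,\beta\bm I_d)$, then
\begin{equation}\label{eq:shift}
\E F(\bm a+\bm g)=e^{-|\bm a|^2/2\beta}\,\E\big[F(\bm g)\cosh(\bm a\cdot\bm g/\beta)\big]\ge e^{-|\bm a|^2/2\beta}\,\E F(\bm g).
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}
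\label{app:main}

The proof uses four lemmas, which are proved in Appendix \ref{app:aux}.

\medskip
\noindent\textbf{Step 1: The energy budget.}
We have $\|K_{\mu_0}\|^2\le(1+4v)^{-\ell/2}$, so $E_\alpha(\mu_0)\le2$. Differentiating along the characteristics gives $\frac{\dd}{\dd t}E_\alpha(\mu_t)=-2\int|\nabla_{\bm\xi}U_t|^2\dd\nu_t$. Hence the risk is nonincreasing, and
\begin{equation}\label{eq:budget}
M\int\Big(\int_0^\infty|\dot{\bm\xi}_t|^2\dd t\Big)\mu_0(\dd\bm\xi_0)\le1 .
\end{equation}

\noindent\textbf{Step 2: The reduced dynamics.}

\begin{lemma}\textsc{(Structure of the Potential)}\label{lem:struct}
There are random variables $f_{t,\rho}$ such that
\[
U_t(\bm a,\bm b)=-e^{-\rho}q_t(\bm a,\rho),\qquad q_t(\bm a,\rho)=\E[f_{t,\rho}\cos(\bm a\cdot\bm z)],
\]
and the following statements hold.
\begin{itemize}
\item[(i)] For all $\rho\ge0$, we have $0\le-e^{-\rho}\partial_\rho q_t\le2M/\ell$.
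\item[(ii)] For $\rho\le2L$, we have $\|f_{t,\rho}\|\le2$, $\|f_{t,\rho}-f_{t,0}\|\le\gamma$, and $\|\partial_\rho^if_{t,\rho}\|\le L^{-i}$ for $i=1,2$.
\item[(iii)] For all $T$, we have $\int_0^T\sup_{\rho\le2L}\|\partial_tf_{t,\rho}\|\,\dd t\le3\sqrt{MT}$.
\end{itemize}
\end{lemma}

By \textbf{(A.1)} and the Cauchy--Schwarz inequality, for $\rho\le2L$,
\begin{equation}\label{eq:qbounds}
|q_t|,\ |\nabla q_t|,\ |\nabla^2q_t|_{\rm op}\le2,\qquad|\partial_\rho q_t|,\ |\nabla\partial_\rho q_t|\le L^{-1},\qquad|\partial_\rho^2q_t|\le L^{-2}.
\end{equation}
We reparametrize the height by the increasing bijection $h:(0,\infty)\to\R$,
\begin{equation}\label{eq:h}
h(\rho)\df\int_1^\rho\frac{e^u}{4s^2u}\,\dd u,\qquad h(\rho)\sim\frac{e^\rho}{4s^2\rho}\quad\text{as }\rho\to\infty .
\end{equation}
Put $\tilde q_t\df q_t-\partial_\rho q_t\ge q_t$. A characteristic satisfies $\dot{\bm b}=-2s^2e^{-\rho}\tilde q_t\,\bm b$. Therefore $\dot\rho=-4s^2\rho e^{-\rho}\tilde q_t$, and
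\begin{equation}\label{eq:char}
\dot{\bm a}=e^{-\rho}\nabla q_t(\bm a,\rho),\qquad\dot h=-\tilde q_t(\bm a,\rho).
\end{equation}
Let $\mathcal D(\bm a,h)\df\int_0^\infty|\dot{\bm\xi}_t|^2\dd t$ for a characteristic that starts at $(\bm a,h)$. This quantity does not depend on the direction of $\bm b$.

\begin{lemma}\textsc{(Average Potential of the Particles)}\label{lem:slack}
Uniformly in $T\ge1$, we have $\frac1T\int_0^T\!\int U_t\,\dd\nu_t\,\dd t\le o(1)$.
\end{lemma}

\begin{lemma}\textsc{(Norm of a Competitor)}\label{lem:norm}
If $\mu$ is a probability measure on $\R^d$ and $W_1(\mu,\delta_{\bm 0})\le R$, then $\|K_\mu\|\ge1/B$.
\end{lemma}

\begin{lemma}\textsc{(Descent into a Time-Averaged Well)}\label{lem:descent}
Let $\lambda\in[L/2,3L/2]$ and $T=e^\lambda$. If $q_{[0,T]}(\bm a_0,\lambda)\ge10\gamma$, then
\[
\int_{\gamma^2T}^{4T}\mathcal D(\bm a_0,h)\,\frac{\dd h}h\ge e^{-C/s^2}.
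\]
\end{lemma}

It is essential that this lower bound depends on neither $M$ nor $\ell$.

\medskip
\noindent\textbf{Step 3: A suboptimal flow has a well.}
By monotonicity and \eqref{eq:RA}, it suffices to bound the risk at time $T_*$. Suppose that $E_\alpha(\mu_{T_*})>1-\A_R^2+\varepsilon$.

Choose $\mu^*$ in the Wasserstein ball with $\A(\mu^*)^2\ge\A_R^2-\varepsilon/2$, and put $c_*=\A(\mu^*)/\|K_{\mu^*}\|$. Then $\|Y-c_*K_{\mu^*}\|^2=1-\A(\mu^*)^2$, and $0\le c_*\le B$ by Lemma \ref{lem:norm}. For $t\le T_*$, convexity of the squared norm yields
\[
\frac\varepsilon2\le\|Y-K_{\nu_t}\|^2-\|Y-c_*K_{\mu^*}\|^2\le2\int U_t\,\dd\nu_t+2c_*\int q_t(\bm a,0)\,\mu^*(\dd\bm a).
\]
Fix $\lambda\in[L/2,3L/2]$ and average over $[0,T]$, where $T=e^\lambda\le T_*$. Lemma \ref{lem:slack} gives
\[
\int q_{[0,T]}(\bm a,0)\,\mu^*(\dd\bm a)\ge\frac{\varepsilon}{8B}=16\gamma .
\]
Since $|q|\le2$ and $\mu^*(|\bm a|>R/\gamma)\le\gamma$, there is $\bm a^*$ with $|\bm a^*|\le R/\gamma$ and $q_{[0,T]}(\bm a^*,0)\ge14\gamma$.

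Consider the symmetric set $G=\{\bm g\in\R^d:\|\bm g\cdot\bm z\|\le2\sigma\}$. By Markov's inequality, its $\mathsf N(\bm 0,\sigma^2\bm I_d)$-measure is at least $3/4$. For $\bm a\in\bm a^*+G$, Lemma \ref{lem:struct}(ii) and \eqref{eq:small} give
\[
q_{[0,T]}(\bm a,\lambda)\ge14\gamma-4\sigma-\gamma\ge10\gamma .
\]
By \eqref{eq:shift}, for each $\lambda$ the hypothesis of Lemma \ref{lem:descent} therefore holds on a set of points $\bm a_0$ of Gaussian measure at least $p_*\df\frac34\exp(-R^2/(2\gamma^2\sigma^2))$.

\medskip
\noindent\textbf{Step 4: The wells exhaust the budget.}
Let $\Lambda=v\sqrt\ell$. Under $\mu_0$, the height is independent of $\bm a$ and has the law $v\chi^2_\ell$. By Stirling's formula, its density is at least $c_1/\Lambda$ on $[L-\Lambda,L+\Lambda]$, for an absolute constant $c_1>0$. On this interval, \eqref{eq:h} gives $\log h=\rho+O(\log\ell)$ and $\dd\log h/\dd\rho=1+o(1)$. Hence $\log h$ has density at least $c_1/(2\Lambda)$ on $[L-\Lambda/2,L+\Lambda/2]$.

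Integrate the conclusion of Lemma \ref{lem:descent} over the points $\bm a_0$ of Step 3, and then over $\lambda\in[L-\Lambda/4,L+\Lambda/4]$. Each value of $h$ is counted for a set of $\lambda$ of length at most $\log(4/\gamma^2)$. Using \eqref{eq:budget}, we obtain
\[
\frac\Lambda2\,p_*\,e^{-C/s^2}\le\log\Big(\frac4{\gamma^2}\Big)\cdot\frac{2\Lambda}{c_1}\cdot\frac1M .
\]
Thus $\log M\le C+C/s^2+R^2/(2\gamma^2\sigma^2)$. This contradicts \eqref{eq:window} once $C_0(\varepsilon,R)$ is large enough. \hfill$\square$

\subsection{Proof of Corollary \ref{cor:sgd}}

We use the standard coupling \cite{Szn}. Here $C'$ denotes constants that depend only on $M$, $T_*$ and the bound $\E|\bm Z|^2\le1+2\ell$. The velocity
\begin{equation}\label{eq:vel}
V(\bm\xi,\mu)\df\E\big[(MK_\mu-Y)\,\bm Z\sin(\bm\xi\cdot\bm Z)\big]
\end{equation}
satisfies $|V|\le C'$ and $|V(\bm\xi,\mu)-V(\bm\xi',\mu')|\le C'(|\bm\xi-\bm\xi'|+\|K_\mu-K_{\mu'}\|)$. The increment in \eqref{Eq:dummy} equals $N^{-1}V(\bm\xi^k_m,\widehat\mu^N_m)$ plus a martingale difference with second moment at most $C'N^{-2}$, where we restate \eqref{eq:sgd} as
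\begin{equation}\label{Eq:dummy}
\bm\xi^k_{m+1}-\bm\xi^k_m=N^{-1}\big(MK_{\widehat\mu^N_m}(\bm Z_m)-Y_m\big)\bm Z_m\sin(\bm\xi_m^k\cdot\bm Z_m).
\end{equation}

Let $\bar{\bm\xi}^k_t$ be the characteristic that starts at $\bm\xi_0^k$, and let $\Delta_m=N^{-1}\sum_k\E|\bm\xi_m^k-\bar{\bm\xi}^k_{m/N}|$. The points $\bar{\bm\xi}^k_t$ are independent with law $\mu_t$, so
\[
\E\|K_{\widehat\mu^N_m}-K_{\mu_{m/N}}\|\le C'\Delta_m+N^{-1/2}.
\]
For $m\le\lceil NT_*\rceil$, the martingale contributes at most $C'N^{-1/2}$ to $\Delta_m$, and the time discretization at most $C'/N$. Therefore
\[
\Delta_m\le\frac{C'}N\sum_{m'<m}\Delta_{m'}+C'N^{-1/2}.
\]
Gr\"onwall's inequality gives $\Delta_m\le C'N^{-1/2}$, and hence $\E|E_\alpha(\widehat\mu_m^N)-E_\alpha(\mu_{m/N})|\le C'N^{-1/2}$. Markov's inequality, Theorem \ref{thm:main} and \eqref{eq:RA} finish the proof. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:trap}}

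Write $k(z)=\int\cos(az)\,\mu(\dd a)$.

Suppose first that $\alpha\le0.9$. Take the points $0$ and $1$, with equal probabilities and opposite labels. Then $\A(\delta_\pi)=1$. Along the flow,
\[
\frac{\dd}{\dd t}k(1)=-\frac12\big(Mk(1)+1\big)\int\sin^2a\,\mu_t(\dd a).
\]
Since $k(1)>0$ initially, $k(1)\ge-\alpha$ at all times. Hence $\A(\mu_t)=(1-k(1))/\sqrt{2+2k(1)^2}\le0.999$.

Suppose now that $\alpha>0.9$. Let $\kappa=1/(4n)$ for an integer $n$. Take the points $0,\kappa,\frac12,1-\kappa$, with labels $+,-,+,-$ and probabilities $0.975(1-2p)$, $0.025(1-2p)$, $p$, $p$. At $a=\pi/\kappa$ we have $e^{iax}=y$, so $\A(\delta_{\pi/\kappa})=1$.

If $|a|\le2\pi$ and $\mu([-2\pi,2\pi])\ge1-\kappa$, then \eqref{eq:vel} reads, with absolute implied constants,
\[
V(a,\mu)=2p\Big[\tfrac12\big(Mk(\tfrac12)-0.95\big)\sin\tfrac a2+\big(Mk(1)+0.95\big)\sin a\Big]+O(p^2+\kappa).
\]
At $a_1=2\pi-\theta$, the bracket equals $\frac\theta4\big[M(k(\frac12)-4k(1))-4.75\big]+O(\theta^3)$. Since $\cos u-4\cos2u\le4+\frac1{32}$ and $M\le\frac{10}9$, this is at most $-\theta/16+O(\theta^3)$.

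Fix $\theta$, then $p$, then $\kappa$ sufficiently small. For all such $\mu$, we get $V(a_1,\mu)<0<V(-a_1,\mu)$. If $\sigma$ is so small that $\mu_0([-a_1,a_1])>1-\kappa$, then by continuity no characteristic ever leaves $[-a_1,a_1]$. Thus $k(\kappa)\ge0$ at all times. The event $\{|z|=\kappa\}$ has probability at least $0.04$, and $Y=-1$ on it. The Cauchy--Schwarz inequality on its complement gives $\A(\mu_t)\le\sqrt{0.96}$. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:weights}}

Since $\Prob(\chi^2_\ell\le\ell/2)\le e^{-\ell/16}$, all initial heights are at least $L/2$ with the stated probability. Averaging $\mu$ over the orthogonal transformations of $\bm b$ preserves $\E[YK_\mu]$ and does not increase $\|K_\mu\|$. For the averaged measure, \eqref{eq:Gamma} and \eqref{eq:Phi} below give
\[
\|K_\mu\|^2=\iint\Phi(\bm a,\bm a')\,e^{-\rho-\rho'}\,\Gamma(\rho\rho')\,\dd\mu\,\dd\mu\ge\Gamma(L^2/4)\,\|K_{\bar\mu}\|^2 .
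\]
The claim follows from $\E[YK_\mu]\le\|K_{\bar\mu}\|$ and $\Gamma(L^2/4)\ge1+v^2\ell/2$. \hfill$\square$

\section{Proofs of Auxiliary Results}
\label{app:aux}

\subsection{Proof of Lemma \ref{lem:struct}}

Let $\bm w=\bm\zeta-\tilde{\bm\zeta}$. By uniqueness, $\nu_t$ is invariant under the orthogonal transformations of $\bm b$. Hence $K_{\nu_t}=\int\cos(\bm a'\cdot\bm z)\cos(\bm b'\cdot\bm w)\,\nu_t(\dd\bm\xi')$. Moreover,
\[
\E\cos(\bm b\cdot\bm w)=e^{-\rho},\qquad\E[\cos(\bm b\cdot\bm w)\cos(\bm b'\cdot\bm w)]=e^{-\rho-\rho'}\cosh(2s^2\bm b\cdot\bm b').
\]
The average of the last hyperbolic cosine over the direction of $\bm b'$ is $\Gamma(\rho\rho')$, where
\begin{equation}\label{eq:Gamma}
\Gamma(u)\df\E\,e^{2\sqrt u\,\omega_1}=\sum_{j\ge0}\frac{u^j}{j!\,(\ell/2)_j}.
\end{equation}
Here $\bm\omega$ is uniform on the unit sphere of $\R^\ell$, and $(\cdot)_j$ is the rising factorial. This proves the representation, with
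\[
f_{t,\rho}=Y-\int\cos(\bm a'\cdot\bm z)\,e^{-\rho'}\Gamma(\rho\rho')\,\nu_t(\dd\bm\xi').
\]
The series shows that $1\le\Gamma(u)\le e^{2u/\ell}$ and $0\le\Gamma^{(i)}\le(2/\ell)^i\Gamma$. Also, if $\phi$ is the characteristic function of $\bm x$, then
\begin{equation}\label{eq:Phi}
\Phi(\bm a,\bm a')\df\E[\cos(\bm a\cdot\bm z)\cos(\bm a'\cdot\bm z)]=\tfrac12|\phi(\bm a-\bm a')|^2+\tfrac12|\phi(\bm a+\bm a')|^2\in[0,1].
\end{equation}

\textit{Proof of (i).} We have $-e^{-\rho}\partial_\rho q_t=\int\Phi(\bm a,\bm a')\,\rho'e^{-\rho-\rho'}\Gamma'(\rho\rho')\,\dd\nu_t\ge0$. Since $2\sqrt{\rho\rho'}\,\omega_1\le\rho+\rho'\omega_1^2$,
\[
\rho'e^{-\rho-\rho'}\Gamma(\rho\rho')\le\E\big[\rho'e^{-\rho'(1-\omega_1^2)}\big]\le\frac1e\,\E\frac1{1-\omega_1^2}=\frac{\ell-2}{e(\ell-3)}\le1 .
\]
The upper bound follows from $\Gamma'\le2\Gamma/\ell$.

\textit{Proof of (ii).} We have $f_{t,0}=Y-K_{\bar\nu_t}=\E[Y-K_{\nu_t}\mid\bm z,Y]$. Since $E_\alpha(\mu_t)\le2$, it follows that $\|f_{t,0}\|\le\sqrt2$ and $\|K_{\bar\nu_t}\|\le3$.

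Because $\Phi\ge0$, the norm $\|K_\pi\|$ is monotone in the nonnegative measure $\pi$ on $\R^d$. Splitting at $\rho_*=4\log M\ge4$, we get, for every $\psi\ge0$,
\[
\Big\|\int\cos(\bm a'\cdot\bm z)\,e^{-\rho'}\psi(\rho')\,\dd\nu_t\Big\|\le3\sup_{\rho'\le\rho_*}\psi(\rho')+M\sup_{\rho'\ge\rho_*}e^{-\rho'}\psi(\rho').
\]
For $\rho\le2L$, we have $\Gamma(\rho\rho')\le e^{4v\rho'}\le e^{\rho'/2}$. Taking $\psi=\Gamma(\rho\rho')-1$ and using \eqref{eq:small},
\[
\|f_{t,\rho}-f_{t,0}\|\le3\big(e^{16v\log M}-1\big)+M^{-1}\le\gamma .
\]
In particular, $\|f_{t,\rho}\|\le2$. Taking $\psi=\partial_\rho^i\Gamma(\rho\rho')\le(2\rho'/\ell)^ie^{4v\rho'}$ for $i=1,2$,
\[
\|\partial_\rho^if_{t,\rho}\|\le\Big(\frac{8v\log M}L\Big)^i\big(3e^{16v\log M}+M^{-1}\big)\le L^{-i}.
\]

\textit{Proof of (iii).} For $\rho\le2L$, both $e^{-\rho'}\Gamma(\rho\rho')$ and its derivative in $\rho'$ are at most $e^{-\rho'/2}$ in absolute value. Furthermore, $|\nabla_{\bm b'}\rho'|=2s\sqrt{\rho'}$. Differentiating along the characteristics gives $\|\partial_tf_{t,\rho}\|\le3M\int|\dot{\bm\xi}_t|\,\dd\mu_0$. Now apply the Cauchy--Schwarz inequality and \eqref{eq:budget}. \hfill$\square$

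\subsection{Proof of Lemma \ref{lem:slack}}

Along a characteristic, $\frac{\dd}{\dd t}\log\rho_t=4s^2(U_t+e^{-\rho}\partial_\rho q_t)$. By Lemma \ref{lem:struct}(i),
\[
\int_0^TU_t(\bm\xi_t)\,\dd t\le\frac{\log(\rho_T/\rho_0)}{4s^2}+\frac{2MT}\ell\le\frac{|\bm b_T-\bm b_0|}{2s^2|\bm b_0|}+\frac{2MT}\ell .
\]
By \eqref{eq:budget}, $\int|\bm b_T-\bm b_0|^2\dd\nu_0\le T$. Also, $\int|\bm b_0|^{-2}\dd\nu_0=M/(\sigma_\perp^2(\ell-2))$. Integrating against $\nu_0$ and applying the Cauchy--Schwarz inequality, we bound the average in the lemma by
\[
\frac1{2s^2\sigma_\perp}\sqrt{\frac M{T(\ell-2)}}+\frac{2M^2}\ell=o(1).\tag*{$\square$}
\]

\subsection{Proof of Lemma \ref{lem:norm}}

Let $\bm g\sim\mathsf N(\bm 0,2R\bm I_d)$. By Jensen's inequality, $\E|\phi(\bm g)|^2=\E e^{-R|\bm z|^2}\ge e^{-R}$. Using \eqref{eq:shift} and $\mu(|\bm a|\le2R)\ge\frac12$, we obtain
\[
\|K_\mu\|\ge\E\big[K_\mu e^{-R|\bm z|^2}\big]=\int\E|\phi(\bm a+\bm g)|^2\mu(\dd\bm a)\ge e^{-R}\int e^{-|\bm a|^2/4R}\mu(\dd\bm a)\ge\tfrac12e^{-2R}.\tag*{$\square$}
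\]

\subsection{Proof of Lemma \ref{lem:descent}}

We index the particles by the time $\tau$ at which they land. At time $\tau-r$, a particle that lands at $\tau$ should have $h\asymp r$, and it should feel the average of $q_t$ over a window of length $r$. We first construct ideal paths from these averages. We then show that true characteristics follow them.

\medskip
\noindent\textbf{Step 1: Choice of time scales.}
For a function $g$ on $\R^d\times[0,2L]$, let $\nn g\df\sup(|g|+|\nabla g|)$. Let $\tau$ be uniform on $[0,T]$, and let $D_i$ be the dyadic subinterval of length $2^{-i}T$ (of \textit{level} $i$) that contains $\tau$. For $r\le\tau$, put $\bar q_r\df q_{[\tau-r,\tau]}$.

By Lemma \ref{lem:struct}(ii), the functions $\rho\mapsto f_{t,\rho}$ are uniformly bounded in the Hilbert norm
\[
\Big(\|f_0\|^2+L\int_0^{2L}\|\partial_\rho f_\rho\|^2\dd\rho\Big)^{1/2}.
\]
This norm dominates $\sup_\rho\|f_\rho\|$ up to an absolute constant. The time averages of $f_{t,\cdot}$ over $D_i$ form a martingale in $i$, whose increments are orthogonal. Consequently, for every nondecreasing sequence of levels $(n_k)$,
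\begin{equation}\label{eq:var}
\sum_k\E\nn{q_{D_{n_{k+1}}}-q_{D_{n_k}}}^2\le C .
\end{equation}

Set $J=\lfloor\frac18\log_2\lambda\rfloor$ and $n=\lfloor3\log_2T/(4J)\rfloor$. Note that $J\to\infty$. Call a level $i\ge2J$ \textit{regular} at $\tau$ if
\begin{itemize}
\item[(a)] for both $I=D_i$ and $I=D_{i-2J}$, the distance from $\tau$ to the left endpoint of $I$ is at least $2^{-J}|I|$;
\item[(b)] every dyadic interval $I'\subset D_{i-2J}$ of level $i+2J$ satisfies $\nn{q_{I'}-q_{D_{i-2J}}}\le2^{-J}$.
\end{itemize}
At a regular level,
\begin{equation}\label{eq:reg}
\nn{\bar q_r-q_{D_i}}\le C2^{-J}\qquad\text{whenever }2^{-J}\le r/|D_i|\le2^J .
\end{equation}
Indeed, $[\tau-r,\tau]$ lies in $D_{i-2J}$. It is a union of intervals $I'$, up to end pieces of relative length at most $2^{1-J}$.

There are $2^{4J}$ intervals $I'$. By Chebyshev's inequality, level $i$ is therefore irregular with probability at most $2^{1-J}+2^{6J}\,\E\nn{q_{D_{i+2J}}-q_{D_{i-2J}}}^2$. Applying \eqref{eq:var} to each residue class modulo $4J$ gives
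\begin{equation}\label{eq:irr}
\sum_{i=n+1}^{(J+1)n}\Prob(i\text{ is irregular})\le2^{1-J}Jn+CJ2^{6J}\le C\lambda2^{-J}.
\end{equation}
These levels split into $n$ arithmetic progressions of step $n$. For one of them, $i_1<\dots<i_J$, all $J$ levels are regular with probability $1-O(J2^{-J})$. Fix this progression, and put
\[
i_0=0,\qquad I_j=D_{i_j},\qquad r_j=|I_j|,\qquad\lambda_j=\log r_j .
\]
Then $\lambda_0=\lambda$, $\lambda_j-\lambda_{j+1}=O(\lambda/J)$, and $r_J=T^{1/4+o(1)}$.

For $\tau\ge\gamma T$, define the error terms
\[
\mathcal E_j=\frac1\lambda\int_{r_{j+1}}^{r_j}\nn{\bar q_r-q_{I_j}}\frac{\dd r}r\quad(1\le j<J),\qquad
\mathcal V=\int_{\tau-r_J}^{\tau+r_J/\gamma}\sup_{\bm a,\ \rho\le2L}|\partial_tq_t|\,\dd t,
\]
and set them to zero for $\tau<\gamma T$. For $r\in[|D_i|/2,|D_i|]$, compare $\bar q_r$ with $q_{D_i}$ by \eqref{eq:reg} and \eqref{eq:irr}. Then \eqref{eq:var} and the Cauchy--Schwarz inequality yield
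\[
\E\sum_j\mathcal E_j\le C2^{-J}+\frac{Cn}\lambda\sum_{j=1}^{J-1}\ \max_{i_j\le i<i_{j+1}}\E\nn{q_{D_i}-q_{I_j}}\le C2^{-J}+CJ^{-1/2}.
\]
Lemma \ref{lem:struct}(iii) gives $\E\mathcal V\le Cr_J\sqrt{M/T}=o(1)$. By Markov's inequality, outside an event of probability $o(1)$,
\begin{equation}\label{eq:typ}
i_1,\dots,i_J\text{ are regular},\qquad\textstyle\sum_j\mathcal E_j=o(1),\qquad\mathcal V=o(1).
\end{equation}

\medskip
\noindent\textbf{Step 2: A tree of ideal paths.}
Declare the interval $[0,T]$ \textit{alive}, and attach to it the point $\bm p_0=\bm a_0$. Suppose that an interval $I$ of level $i_j$ is alive, carries the point $\bm p_j$, and satisfies $Q_j\df q_I(\bm p_j,\lambda_j)\ge5\gamma$. Define
\begin{equation}\label{eq:euler}
\bm p_{j+1}=\bm p_j+\frac{\lambda_j-\lambda_{j+1}}{4s^2\lambda_jQ_j}\,\nabla q_I(\bm p_j,\lambda_j).
\end{equation}
This is a gradient ascent step of size $O(1/J)\le1$, for a function whose Hessian is bounded by $2$. Since also $\partial_\rho q\le0$, we have $q_I(\bm p_{j+1},\lambda_{j+1})\ge Q_j$.

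Let $I^{(1)},\dots,I^{(n')}$ be the subintervals of $I$ of level $i_{j+1}$, in chronological order, and put $c_k=q_{I^{(k)}}(\bm p_{j+1},\lambda_{j+1})-5\gamma$. Declare $I^{(k)}$ alive, carrying $\bm p_{j+1}$, if
\begin{equation}\label{eq:record}
c_{k'}+\dots+c_k\ge0\qquad\text{for all }k'\le k .
\end{equation}
In particular $Q_{j+1}\ge5\gamma$ on such an interval, so the construction can continue.

The running maximum of the partial sums of $(c_k)$, starting from the empty sum, increases only at alive indices $k$, and there by at most $c_k$. This is the rising sun argument, and it gives
\[
\sum_{k\ \rm alive}c_k\ge\sum_{k=1}^{n'}c_k\ge n'(Q_j-5\gamma).
\]
Hence $\E[(Q_j-5\gamma)\mathbf 1\{I_j\text{ is alive}\}]$ is nondecreasing in $j$. It is at least $5\gamma$ for $j=0$, and $Q_J\le2$. Therefore $\Prob(I_J\text{ is alive})\ge5\gamma/2$.

Call $\tau$ \textit{good} if $I_J$ is alive, $\tau\ge\gamma T$, and \eqref{eq:typ} holds. The good times have Lebesgue measure at least $\gamma T$. We claim that, for good $\tau$ and $0\le j<J$,
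\begin{equation}\label{eq:pos}
\bar q_r(\bm p_j,\lambda_j)\ge5\gamma-o(1)\qquad\text{for all }r_{j+1}\le r\le\min(r_j,\tau).
\end{equation}
By \eqref{eq:qbounds}, the arguments $(\bm p_j,\lambda_j)$ and $(\bm p_{j+1},\lambda_{j+1})$ can be interchanged at a cost $o(1)$. There are three cases.
\begin{itemize}
\item If $r\le2^Jr_{j+1}$, use \eqref{eq:reg} at level $i_{j+1}$ and $Q_{j+1}\ge5\gamma$.
\item If $j\ge1$ and $r\ge2^{-J}r_j$, use \eqref{eq:reg} at level $i_j$ and $Q_j\ge5\gamma$.
\item Otherwise $[\tau-r,\tau]\subset I_j$, by (a) if $j\ge1$ and trivially if $j=0$. Up to pieces of total length $2r_{j+1}=o(r)$, this window is a union of consecutive intervals $I^{(k)}$ that ends with $I_{j+1}$. Use \eqref{eq:record}.
\end{itemize}

\medskip
\noindent\textbf{Step 3: A characteristic that follows the ideal path.}
Fix a good $\tau$. Write $r=\tau-t\in[r_J,\tau]$, and let $\bm a[r]$ and $h[r]$ denote values at time $\tau-r$. Let $\hat h$ be the projection of $h$ onto $[\gamma r,4r]$, and let $\hat\rho$ be the height that corresponds to $\hat h$. By \eqref{eq:h},
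\begin{equation}\label{eq:cone}
\hat\rho=\log r+O(\log\lambda)\in[\lambda/5,2L],\qquad e^{-\hat\rho}=\frac{1+o(1)}{4s^2\,\hat h\log r}.
\end{equation}
Consider the truncated system
\[
\dot{\bm a}=e^{-\hat\rho}\nabla q_t(\bm a,\hat\rho),\qquad\dot h=-\tilde q_t(\bm a,\hat\rho),
\]
started at $(\bm a_0,h_0)$ at time $0$. Its right-hand side is bounded and Lipschitz, and $|\dot h|\le3$. By the intermediate value theorem, we can choose $h_0$ so that $h[r_J]=2r_J$. Then $h[r]\le3r$. We show that the truncation is never active.

By \eqref{eq:cone}, $|\bm a[r']-\bm a[r]|\le O(1/\lambda)\log(r/r')$ for $r'\le r$. In the identity
\[
h[r]=2r_J+\int_{r_J}^r\tilde q_{\tau-r'}\big(\bm a[r'],\hat\rho[r']\big)\,\dd r',
\]
replace the integrand by $q_{\tau-r'}(\bm a[r],\log r)$. By \eqref{eq:qbounds}, the error is at most $O(1/\lambda)\int_0^r(\log(r/r')+\log\lambda)\,\dd r'=o(r)$. Since $|q|\le2$, we obtain
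\begin{equation}\label{eq:height}
\frac{h[r]}r=\bar q_r(\bm a[r],\log r)+\vartheta\,\frac{r_J}r+o(1),\qquad\text{for some }\vartheta=\vartheta(r)\in[0,4].
\end{equation}

Let $e_j=|\bm a[r_j]-\bm p_j|$ for $j\ge1$. Both paths move by $O(1/J)$ in each stage, so $e_1=o(1)$. Let $1\le j<J$ and $r\in[r_{j+1},r_j]$. Then $|\bm a[r]-\bm p_j|\le e_j+o(1)$. The projection onto $[\gamma,4]$ is $1$-Lipschitz and fixes $Q_j$, so \eqref{eq:height} gives
\[
|\hat h[r]/r-Q_j|\le\nn{\bar q_r-q_{I_j}}+2e_j+4r_J/r+o(1).
\]
Insert this bound and \eqref{eq:cone} into the equation for $\bm a$. As $\hat h/r\ge\gamma$, we find
\[
\bm a[r_{j+1}]-\bm a[r_j]=\frac1{4s^2\lambda_jQ_j}\int_{r_{j+1}}^{r_j}\nabla q_{\tau-r}(\bm p_j,\lambda_j)\,\frac{\dd r}r+O\Big(\mathcal E_j+\frac{e_j}J+\frac1\lambda\Big)+o\Big(\frac1J\Big).
\]
Since $q_{\tau-r}=\partial_r(r\bar q_r)$, we have
\[
\int_{r_{j+1}}^{r_j}q_{\tau-r}\,\frac{\dd r}r=\bar q_{r_j}-\bar q_{r_{j+1}}+\int_{r_{j+1}}^{r_j}\bar q_r\,\frac{\dd r}r .
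\]
In the norm $\nn\cdot$, the right-hand side is within $\lambda\mathcal E_j+8$ of $(\lambda_j-\lambda_{j+1})\,q_{I_j}$. A comparison with \eqref{eq:euler} yields
\[
e_{j+1}\le\big(1+O(1/J)\big)e_j+O(\mathcal E_j+1/\lambda)+o(1/J).
\]
By \eqref{eq:typ} and $J=o(\lambda)$, it follows that $\max_je_j=o(1)$. Now \eqref{eq:height} and \eqref{eq:pos} show that
\[
4\gamma r\le h[r]\le3r\qquad\text{for all }r\in[r_J,\tau].
\]
Hence the path is a true characteristic.

\medskip
\noindent\textbf{Step 4: Neighboring characteristics.}
In the region $\gamma r\le h\le4r$, \eqref{eq:cone} gives $e^{-\rho}\le C/(s^2\lambda r)$ and $\dd\rho/\dd h\le C/r$. By \eqref{eq:char} and \eqref{eq:qbounds}, the difference $(\Delta\bm a,\Delta h)$ of two characteristics in this region satisfies
\[
|\Delta\dot{\bm a}|\le\frac C{s^2\lambda r}\Big(|\Delta\bm a|+\frac{|\Delta h|}r\Big),\qquad|\Delta\dot h|\le3|\Delta\bm a|+\frac C{\lambda r}|\Delta h| .
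\]
Let $W=|\Delta h|+3r|\Delta\bm a|$. Since $\dot r=-1$, the term $3|\Delta\bm a|$ cancels in $\dot W$, and $\dot W\le CW/(s^2\lambda r)$. Therefore $W$ grows by a factor of at most $e^{C_1/s^2}$ up to time $\tau-r_J$, where $C_1$ depends only on $\gamma$.

Take any characteristic that starts at $(\bm a_0,h_0')$ with
\begin{equation}\label{eq:nbhd}
|h_0'-h_0|\le\gamma\,e^{-C_1/s^2}r_J .
\end{equation}
Then $W\le\gamma r_J$, so this characteristic cannot leave the region. In particular, $h_0'\in[\gamma^2T,4T]$. At time $\tau-r_J$, it has $h\le3r_J$ and $|\bm a-\bm p_J|\le\gamma/3+o(1)$. Because $\mathcal V=o(1)$, at that time it also satisfies
\[
q_t(\bm a_t,\rho_t)\ge Q_J-2\gamma/3-o(1)\ge4\gamma .
\]

\medskip
\noindent\textbf{Step 5: Landing and counting.}
From time $\tau-r_J$ on, as long as $q_t(\bm a_t,\rho_t)\ge0$, we have $\dot\rho\le0$, and hence
\[
\frac{\dd}{\dd t}q_t(\bm a_t,\rho_t)=\partial_tq_t+e^{-\rho}|\nabla q_t|^2+\dot\rho\,\partial_\rho q_t\ge\partial_tq_t .
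\]
Since $\mathcal V=o(1)$, it follows that $\tilde q_t\ge q_t\ge3\gamma$ along the characteristic throughout the window $[\tau-r_J,\tau+r_J/\gamma]$. Thus $\dot h\le-3\gamma$, and $h$ reaches $0$, that is, $\rho$ reaches $1$, within this window. As $|\dot{\bm b}|^2=e^{-\rho}\tilde q_t|\dot\rho|$ there,
\[
\int_{\tau-r_J}^{\tau+r_J/\gamma}|\dot{\bm\xi}_t|^2\dd t\ge3\gamma\int_1^2e^{-\rho}\dd\rho\ge\frac\gamma2 .
\]

Finally, a maximal $2r_J/\gamma$-separated set of good times has at least $\gamma^2T/(4r_J)$ elements. Their windows are disjoint, so their contributions to $\mathcal D$ add up. Using the length of the interval \eqref{eq:nbhd}, we conclude that
\[
\int_{\gamma^2T}^{4T}\mathcal D(\bm a_0,h)\,\frac{\dd h}h\ge\frac1{4T}\cdot\frac{\gamma^2T}{4r_J}\cdot2\gamma e^{-C_1/s^2}r_J\cdot\frac\gamma2=\frac{\gamma^4}{16}\,e^{-C_1/s^2}.
\]
Since $s\le1$, this proves the lemma. \hfill$\square$

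\end{document}
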